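# No Shortcut to the Target: The Optimal Use of Source Data in Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee in transfer learning typically has two ingredients: a rate at which the source $P$ is learned, and a *modulus of transfer* that converts this rate into excess risk under the target $Q$. Such guarantees are known to be tight for the hardest target. For a given target, however, learning the source can be very wasteful, and one may hope for much faster rates from procedures designed with that target in mind.

We show that in agnostic binary classification no such procedure exists. For every hypothesis class, of finite or infinite VC dimension, and every target, empirical risk minimization (ERM) on the source attains the best rate that can be placed inside the concave majorant of the modulus, up to polylogarithmic factors. This holds even against learners that know the target up to a flip of its labels. We also prove a converse to the reduction of Hanneke and Kpotufe from transfer to confidence sets. If any learner adapts to the weak modulus, then the empirical minimal sets of the source are confidence sets in the geometry of the target, and these suffice to adapt to the strong modulus. Finally, for step moduli we identify the optimal rate for every class. It can be free of the VC dimension, whereas for halfspaces one prediction is essentially as hard as learning the whole source.

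## 1 Introduction

In *transfer learning*, data from a source distribution $P$ serve to improve prediction under a target distribution $Q$. Hanneke and Kpotufe [2024] showed that many notions of relatedness between $P$ and $Q$ are upper bounds on one function, the *weak modulus of transfer* $\delta(\epsilon)$. This is the largest target excess risk of a hypothesis whose source excess risk is at most $\epsilon$. They also introduced a *strong modulus*, which accounts for the aggregate value of source and target samples, and they showed how to adapt to both moduli given *confidence sets*.

In that theory, the $n$ source samples enter only through the rate $\epsilon_P$ at which $P$ itself can be learned. For a class of VC dimension $d$, without noise conditions, $\epsilon_P\approx\sqrt{d/n}$. The matching lower bounds choose a target that probes the whole class. Yet transfer is often from a broad source to a narrow target, with a class too large to be learned from the available data. The bound $\delta(\epsilon_P)$ is then vacuous, although most errors made on the source may be irrelevant to $Q$.

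This leaves several basic questions. For a given target, what is the smallest $\epsilon$ for which $\delta(\epsilon)$ can be guaranteed? Does it take a procedure tailored to that target, for instance one that reweights or selects source data? And are confidence sets inherent to the problem, or only one way of solving it? We answer these questions for binary classification with an arbitrary hypothesis class.

**Formal Overview of Results.** Say, roughly, that a learner *adapts at rate $\epsilon$* if its target excess risk is at most $\delta(\epsilon)+\epsilon$ whatever the source may be. Below, $\lesssim$ hides a universal polylogarithmic factor in $n$, and $\epsilon\ge n^{-1/2}$.

- *Adaptivity implies confidence sets* (Theorem 1). Fix the class $\mathcal H$ and the target marginal $Q_X$. Suppose some learner adapts at rate $\epsilon$. It may be improper, know $Q_X$, and lose a constant factor. Then the empirical and population minimal sets of the source are nested in one another, up to small $Q_X$-distance, at all levels above some $\epsilon'\lesssim\epsilon+\zeta$. The term $\zeta$ depends only on the entropy of $\mathcal H$ under $Q_X$. It can be dropped when $Q_X$ ranges over the distributions on a given region (Proposition 1).

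- *Weak and strong transfer have the same source rate* (Corollary 1). As a consequence, source ERM adapts to the weak modulus at a rate of order $\epsilon'$. Intersecting its minimal set with a target confidence set adapts to the strong modulus at that rate too.

- *ERM is optimal target by target* (Theorem 2). For the concave majorant of the modulus, no entropy term is needed. The competing learner may even know all of $Q$ except for the rate at which its labels are flipped.

- *Benign moduli* (Theorem 4). Hanneke and Kpotufe ask whether moduli outside their lower bound allow faster rates. We settle the extreme case of a modulus that vanishes on an interval. For every class, the critical length of this interval is given by a *difference* of two overfitting terms. It can be of order $n^{-1/2}$ for arbitrarily large $d$.

All of these rest on one construction (Theorem 3). After a mild rescaling, any source distribution can be joined to its own empirical distribution by polylogarithmically many random sources, each indistinguishable from the next. A valid learner cannot give conflicting answers at neighboring sources. This forces the empirical problem to resemble the population problem, as far as the target can tell.

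**Other Related Works.** The lower bounds of Hanneke and Kpotufe [2019, 2024] take a supremum over both $P$ and $Q$. Ge et al. [2024] prove that maximum likelihood on the source is optimal under covariate shift in well-specified parametric models. In kernel regression, by contrast, constrained ERM can be suboptimal [Ma et al., 2023]. Recent works give rates under smoothness or structural assumptions [Zamolodtchikov, 2026; Xiang et al., 2026; Chen and Feng, 2026], and limits of adaptation with many sources [Hanneke and Xu, 2026; Chakraborty and Maity, 2026]. We know of no earlier optimality result that holds for each class and each target separately.

The comparison of empirical and population minimal sets goes back to Koltchinskii [2006], who derives it from uniform convergence. We derive it from the mere existence of a transfer learner.

Our construction uses priors with matching moments, a tool from functional estimation [Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Wu and Yang, 2016]. It has been used to show that particular distances are almost as hard to estimate as the underlying distributions [Jiao et al., 2018; Liang, 2019]. In a similar spirit, Blais et al. [2021] show that testing is almost as hard as learning for many classes. Those arguments exploit the structure of the problem at hand. Our chain does not depend on the class or the target.

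## 2 Preliminaries

### 2.1 Basic Definitions

Let $\mathcal X$ be a standard Borel space and $\mathcal H$ a nonempty class of measurable functions $\mathcal X\to\{\pm1\}$. For measurability, we assume that every $h\in\mathcal H$ is the pointwise limit of a sequence from a fixed countable subclass. For a distribution $\mu$ of $(X,Y)$, write
$$R_\mu(h)=\mu(h(X)\ne Y),\qquad \mathcal E_\mu(h)=R_\mu(h)-\inf_{\mathcal H}R_\mu,\qquad \mathcal H_\mu(e)=\{h\in\mathcal H:\mathcal E_\mu(h)\le e\}.$$

Risks depend on $\mu$ only through the signed measure $w_\mu(B)=\mathbb E_\mu[Y\mathbf 1\{X\in B\}]$. With $\langle w,h\rangle=\int h\,dw$ and $\sigma(w)=\sup_{h\in\mathcal H}\langle w,h\rangle$, we have
$$\mathcal E_\mu(h)=\tfrac12\big(\sigma(w_\mu)-\langle w_\mu,h\rangle\big).\tag{1}$$
Let $\|w\|=|w|(\mathcal X)$. Lipschitz constants of functions of $w$ refer to this norm.

Every $w$ with $\|w\|\le1$ comes from a distribution $P[w]$. With probability $\|w\|$, draw $X$ from $|w|/\|w\|$ and label it by $dw/d|w|$. Otherwise return a fixed point with a uniform label. For $\lambda\in[-1,1]$, let $\mu^\lambda$ be obtained from $\mu$ by multiplying $Y$ by an independent sign of mean $\lambda$, so that $w_{\mu^\lambda}=\lambda w_\mu$. We write $D_x$ for the unit mass at $x$.

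**Transfer Setting.** The learner receives $n\ge3$ i.i.d. samples from $P$ and any fixed number $n_Q\ge0$ from $Q$. Let $\hat w=\frac1n\sum_iY_iD_{X_i}$, summed over the source sample. Substituting $\hat w$ in (1) defines $\hat{\mathcal E}_P$ and the *empirical minimal sets* $\hat{\mathcal H}_P(e)$. The *source ERM* $\hat h_P$ is any member of $\hat{\mathcal H}_P(1/n)$. By McDiarmid's inequality, every 1-Lipschitz $F$ satisfies
$$\mathbb P\big(F(\hat w)-\mathbb EF(\hat w)>r\big)\le \exp(-nr^2/2).\tag{2}$$

Throughout, $C,C_0$ denote universal constants, $0<\tau<1$, and
$$\Lambda=C\log^{24}n$$
for a sufficiently large $C$. We have not tried to optimize the exponent.

**Definition 1** (Moduli; Hanneke and Kpotufe, 2024). The weak and strong moduli of $(P,Q)$ are
$$\delta(\epsilon)=\sup\{\mathcal E_Q(h):h\in\mathcal H_P(\epsilon)\},$$
$$\delta(\epsilon_1,\epsilon_2)=\sup\Big\{\mathcal E_Q(h):h\in\mathcal H_Q(\epsilon_1),\ R_P(h)\le\inf_{\mathcal H_Q(\epsilon_1)}R_P+\epsilon_2\Big\}.$$
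The lower pivot is $\varepsilon_{P,Q}=\lim_{\epsilon\to0}\inf\{\mathcal E_Q(h):h\in\mathcal H_P(\epsilon)\}$.

We let $\bar\delta\ge\delta$ be the least concave majorant of the weak modulus on $(0,\infty)$. Any concave bound on $\delta$, such as one given by a discrepancy or by a transfer exponent at least 1, also bounds $\bar\delta$.

### 2.2 Adaptivity for a Given Target

**Definition 2** (Adaptive Learner). Let $\mathcal Q$ be a family of targets, $\epsilon>0$ and $K\ge1$. A learner, possibly randomized and improper, is **$(\epsilon,K)$-adaptive on $\mathcal Q$** if for every $P$ and every $Q\in\mathcal Q$, with probability at least $0.9$,
$$\mathcal E_Q(\hat h)\le K\big(\bar\delta(\epsilon)+\epsilon\|w_Q\|\big).\tag{3}$$

This asks for less than $\mathcal E_Q(\hat h)\le\delta(\epsilon)$. The family $\mathcal Q$ encodes what the learner knows about the target. We use two small families:

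- $\mathcal Q(\pi)$ consists of the targets with marginal $\pi$ and $\mathbb E[Y|X]=\lambda g(X)$, for some $g\in\mathcal H$ and $\lambda\in(0,1]$.
- $\mathcal Q_\pm(Q)=\{Q^\lambda:\lambda\in[-1,1]\}$.

Target samples can only help at scales above their own noise level, while (3) must hold at all scales. We may therefore dispense with them.

**Lemma 1.** *If a learner is $(\epsilon,K)$-adaptive on one of these families, then a learner using no target data satisfies (3) on that family with probability at least $0.85$.*

*Proof.* All targets in the family share a known marginal. Give the learner a simulated target sample with this marginal and uniform labels. For $Q$ in the family and small $\lambda>0$, the law of this sample is within total variation $n_Q\lambda/2\le0.05$ of that of a sample from $Q^\lambda$. Hence (3) holds for $Q^\lambda$ with probability at least $0.85$. Both sides of (3) are proportional to $\lambda$, so it holds for $Q$. ∎

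## 3 Optimal Rates in Terms of Moduli of Transfer

### 3.1 Adaptivity Implies Confidence Sets

A *strong confidence set* of Hanneke and Kpotufe lies between $\mathcal H_P(\epsilon/C)$ and $\mathcal H_P(\epsilon)$ with high probability. It can exist only if $P$ is learnable at rate $\epsilon$. We relax the two inclusions so that they ignore differences the target cannot see.

**Definition 3.** Fix a marginal $\pi$, and let $\rho(h,g)=\pi(h\ne g)$. Write $\mathcal F\subset_e\mathcal F'$ if each member of $\mathcal F$ is within $\rho$-distance $e$ of a member of $\mathcal F'$. Call $\zeta\in(0,1]$ an **entropy rate** for $\pi$ if $(\mathcal H,\rho)$ has a $\zeta$-net $\mathcal G\subset\mathcal H$ with $\log(2|\mathcal G|)\le n\zeta^2$.

**Theorem 1** (Confidence Sets Are Necessary). *Let $\mathcal H$ and $\pi$ be arbitrary, and let $\zeta$ be an entropy rate for $\pi$. Suppose some learner is $(\epsilon,K)$-adaptive on $\mathcal Q(\pi)$, and set*
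$$\epsilon'=\Lambda\Big(K(\epsilon+\zeta)+\sqrt{\log(1/\tau)/n}\Big).$$
*Then for every $P$, with probability at least $1-\tau$, simultaneously for all $e\ge\epsilon'$,*
$$\mathcal H_P(e)\subset_e\hat{\mathcal H}_P(11e)\qquad\text{and}\qquad\hat{\mathcal H}_P(e)\subset_e\mathcal H_P(11e).\tag{4}$$

The proof is in Appendix B. No assumption is made on the complexity of $\mathcal H$ under $P$, and members of $\hat{\mathcal H}_P(e)$ may have source excess risk of constant order.

The entropy term is absorbed by $\epsilon$ when the marginal ranges over a region.

**Proposition 1.** *Let $A\subset\mathcal X$ be measurable and $\epsilon\ge n^{-1/2}$. Suppose that for each $\pi$ on $A$, some learner is $(\epsilon,K)$-adaptive on $\mathcal Q(\pi)$. Then every $\pi$ on $A$ has an entropy rate $\zeta\le CK\epsilon\sqrt{\log n}$.*

*Proof.* Let $b=10K\epsilon$. If $b>1/2$, take $\zeta=1$. Otherwise let $\pi$ be uniform on $d$ points of $A$ shattered by $\mathcal H$. For $g\in\mathcal H$, let $Q$ have marginal $\pi$ and labels $g(X)$, and let $P=Q^b$. Then $\bar\delta(\epsilon)\le\epsilon/b$. The learner of Lemma 1 thus has $\rho(\hat h,g)\le0.15$ with probability at least $0.85$, so $\mathbb E\rho(\hat h,g)\le0.3$.

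Changing one of the $d$ labels changes the law of the sample by at most $3nb^2/d$ in Kullback–Leibler divergence. If $d\ge37.5\,nb^2$, Pinsker's inequality bounds the total variation by $0.2$. For a uniformly random labeling, each label is then mispredicted with probability at least $0.4$, a contradiction.

So $\mathcal H$ has VC dimension $d_A\le3750\,nK^2\epsilon^2$ on $A$. By Haussler [1995], every $\pi$ on $A$ admits $\zeta$-nets of size at most $\mathrm e(d_A+1)(2\mathrm e/\zeta)^{d_A}$, and the claim follows. ∎

### 3.2 Adaptive Rates for Both Moduli

We now show that (4) can replace a strong confidence set for the source. For the target, suppose we have $\hat{\mathcal H}_Q$, $\hat h_Q$ and $C_Q>1$ such that, with probability at least $1-\tau$,
$$\hat h_Q\in\mathcal H_Q(\epsilon_Q/C_Q)\subset\hat{\mathcal H}_Q\subset\mathcal H_Q(\epsilon_Q).\tag{5}$$
If $\pi$ is supported on $A$, uniform convergence gives (5) with $\epsilon_Q$ of order $\sqrt{(d_A+\log(2/\tau))/n_Q}$. The following is the intersection rule of Hanneke and Kpotufe, run with the source threshold of Theorem 1.

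**Algorithm 1.** If $\hat{\mathcal H}_Q\cap\hat{\mathcal H}_P(11\epsilon')$ is nonempty, return any of its members. Otherwise return $\hat h_Q$.

**Corollary 1.** *Under the conditions of Theorem 1, let $\epsilon''=121\epsilon'$. Let $P$ be any source and $Q$ any target with marginal $\pi$.*

*(i) With probability at least $1-\tau$, $\ \mathcal E_Q(\hat h_P)\le\delta(11\epsilon')+\epsilon'$.*

*(ii) With probability at least $1-2\tau$, the output of Algorithm 1 satisfies $\mathcal E_Q(\hat h)\le\min\{\epsilon_Q,\ \delta(\epsilon'')+\epsilon''\}$ and, if $\epsilon_Q>\varepsilon_{P,Q}$, also*
$$\mathcal E_Q(\hat h)\le\delta(\epsilon_Q+\epsilon'',\epsilon'')+\epsilon''.$$

*Proof.* We have $|\mathcal E_Q(h)-\mathcal E_Q(g)|\le\rho(h,g)$, so (4) gives (i). For (ii), assume (4) and (5). Then $\mathcal E_Q(\hat h)\le\epsilon_Q$ in both cases of the algorithm.

If the intersection is nonempty, $\hat h$ is within distance $11\epsilon'$ of some $g\in\mathcal H_P(\epsilon'')$. This $g$ lies in $\mathcal H_Q(\epsilon_Q+\epsilon'')$. Hence $\mathcal E_Q(g)$ is at most both $\delta(\epsilon'')$ and $\delta(\epsilon_Q+\epsilon'',\epsilon'')$.

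If it is empty, take any $g\in\mathcal H_P(\epsilon')$. It is within distance $\epsilon'$ of a member of $\hat{\mathcal H}_P(11\epsilon')$, and that member lies outside $\mathcal H_Q(\epsilon_Q/C_Q)$. Hence $\mathcal E_Q(\hat h_Q)\le\mathcal E_Q(g)+\epsilon'$, where $\mathcal E_Q(g)\le\delta(\epsilon'')$. When $\epsilon_Q>\varepsilon_{P,Q}$ we may choose $g$ in $\mathcal H_Q(\epsilon_Q)$, and then $\mathcal E_Q(g)\le\delta(\epsilon_Q+\epsilon'',\epsilon'')$. ∎

**Remark 1** (An Equivalence). For $Q\in\mathcal Q(\pi)$ we have $|\mathcal E_Q(h)-\mathcal E_Q(g)|\le\|w_Q\|\rho(h,g)$. So (4), with $\tau=0.1$, makes ERM $(11\epsilon',1)$-adaptive on $\mathcal Q(\pi)$. For every class, every region and fixed $K$, three rates therefore agree up to polylogarithmic factors and an additive $n^{-1/2}$: the best adaptive rate of any learner, the adaptive rate of ERM, and the level above which (4) holds. The strong modulus is attainable at this same rate.

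### 3.3 A Single Target

When $K=1$, the competing learner can be told much more, and no entropy term appears.

**Theorem 2** (ERM Is Optimal for Each Target). *Let $\mathcal H$ and $Q$ be arbitrary. Suppose some learner is $(\epsilon,1)$-adaptive on $\mathcal Q_\pm(Q)$, and set $\epsilon'=\Lambda\big(\epsilon+\sqrt{\log(2/\tau)/n}\big)$. Then for every $P$, with probability at least $1-\tau$,*
$$\mathcal E_Q(\hat h_P)\le\bar\delta(\epsilon')+\epsilon'\|w_Q\|.$$
*In particular, taking $\tau=0.1$, source ERM is $(\epsilon',1)$-adaptive on $\mathcal Q_\pm(Q)$.*

The proof is in Appendix C. Some uncertainty about $Q$ must remain, since a learner that knows $Q$ exactly needs no data. For learners without target data, the proof uses only the two targets $Q$ and $Q^{-1}$, so one unknown bit is enough.

## 4 A Chain from the Population to the Sample

For a random distribution $\mathbf P$, its *sample law* is the law of $n$ i.i.d. draws from $\mathbf P$, averaged over $\mathbf P$.

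**Theorem 3** (Chain). *There is a universal $n_0$ such that for $n\ge n_0$ the following holds, with a number $\theta\in[1/(C\log^{14}n),\,1/100]$. For every $P$ there are random signed measures*
$$Z_0=\theta w_P,\quad Z_1,\ \dots,\ Z_{J-1},\quad Z_J=\theta\hat w,\qquad 1\le J\le C\log^4n,$$
*with $\mathbb E\|Z_j\|\le1$. For each $j<J$ there are random distributions $\mathbf P_0,\mathbf P_1$ such that:*

*(i) their sample laws are within total variation $0.1$;*

*(ii) for $i\in\{0,1\}$ and any finite family $\mathcal F$ of 1-Lipschitz functions, with probability at least $0.9$,*
$$\max_{F\in\mathcal F}\big|F(w_{\mathbf P_i})-\mathbb EF(Z_{j+i})\big|\le C_0\sqrt{\log(2|\mathcal F|)/n}.$$

The proof is in Appendix A. Sampling noise consists of many small atoms. We repeatedly exchange them for fewer, larger atoms with the same total variance, until their total mass is negligible. Label noise hides each exchange, provided we add corrections that match the higher moments. The corrections are much weaker than the noise being removed, so they can be removed in turn by a recursion of depth $O(\log\log n)$.

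Given $\mathcal F$, call a distribution $\mu$ **$j$-typical** if $|F(w_\mu)-\mathbb EF(Z_j)|\le C_0\sqrt{\log(2|\mathcal F|)/n}$ for all $F\in\mathcal F$.

**Corollary 2** (No Conflicting Answers). *Consider a randomized procedure given $n$ samples from $\mu$. Suppose its output lies in $O$ with probability at least $0.85$ whenever $\mu$ is $j$-typical, and in $O'$ with probability at least $0.85$ whenever $\mu$ is $(j+1)$-typical. Then $O\cap O'\neq\emptyset$.*

*Proof.* Under the sample law of $\mathbf P_0$, the two events have probabilities at least $0.9\cdot0.85$ and $0.9\cdot0.85-0.1$. These sum to more than 1. ∎

We will apply this to tilted sources. For a fixed $u$ with $\|u\|\le1$, a sample from $\mu$ lets us simulate a sample of the same size from $\mu\oplus u=\frac12\mu+\frac12P[u]$. By (1),
$$4\,\mathcal E_{\mu\oplus u}(h)=\sigma(w_\mu+u)-\langle w_\mu+u,h\rangle.\tag{6}$$
For $n<n_0$, all our statements involving $\Lambda$ are trivial once its constant is large. We assume $n\ge n_0$ in their proofs.

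## 5 Benign Moduli

### 5.1 The Rate for Step Moduli

Let $\Sigma_\epsilon$ be the set of pairs $(P,Q)$ such that $\delta(\epsilon)=0$ and the labels of $Q$ are given by a member of $\mathcal H$. The bound $\delta(\epsilon_P)$ gives zero target error on $\Sigma_\epsilon$ once $\epsilon\ge\epsilon_P$. We now find the true threshold.

**Definition 4.** For a point $x$ at which $\mathcal H$ takes both values, let
$$M_x(w)=\tfrac12\Big(\sup_{h(x)=1}\langle w,h\rangle-\sup_{h(x)=-1}\langle w,h\rangle\Big),\qquad b_n(x)=\sup_P\big|\mathbb EM_x(\hat w)-M_x(w_P)\big|.$$
Let $b_n=\sup_xb_n(x)$.

Thus $|M_x(w_P)|$ is the least source excess risk incurred by giving $x$ the less favorable label. Each of the two halves of the class overfits the sample by some amount, and $b_n(x)$ is the largest difference between these amounts. The function $M_x$ is 1-Lipschitz and positively homogeneous, and $M_x(w+tD_x)=M_x(w)+t$.

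**Theorem 4** (Step Moduli). *The following hold for every class $\mathcal H$.*

*(i) Let $r=\sqrt{2\log(1/\tau)/n}+1/n$. If $|M_x(w_P)|>b_n(x)+r$, then $\hat h_P(x)=\operatorname{sign}M_x(w_P)$ with probability at least $1-\tau$. If $\epsilon>b_n+r$, then $\sup_{\Sigma_\epsilon}\mathbb E\,\mathcal E_Q(\hat h_P)\le\tau$.*

*(ii) Suppose a procedure using $n$ source samples returns $\operatorname{sign}M_x(w_P)$ with probability at least $0.85$ whenever $|M_x(w_P)|>\epsilon$. Then $b_n(x)\le\Lambda(\epsilon+n^{-1/2})$. Hence, if $\epsilon+n^{-1/2}<b_n/\Lambda$, every learner without target data has $\sup_{\Sigma_\epsilon}\mathbb E\,\mathcal E_Q(\hat h)\ge0.15$.*

*Proof.* (i) ERM gives $x$ the label $\operatorname{sign}M_x(\hat w)$ whenever $|M_x(\hat w)|>1/n$, so the first claim follows from (2). Now let $(P,Q)\in\Sigma_\epsilon$, with target labels $g$. For $Q_X$-almost every $x$, all members of the countable subclass that lie in $\mathcal H_P(\epsilon)$ agree with $g$ at $x$. At such a point, either $\mathcal H$ takes only the value $g(x)$, or $g(x)M_x(w_P)\ge\epsilon$. Integrating the first claim over $x$ gives the second.

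(ii) Take $\mathcal F=\{M_x\}$ and $m_j=\mathbb EM_x(Z_j)\in[-1,1]$. Suppose $|m_j-m_{j+1}|>4\epsilon+2C_0/\sqrt n$ for some $j$, and set $t=-(m_j+m_{j+1})/2$. At the source $\mu\oplus tD_x$, the value of $M_x$ is $(M_x(w_\mu)+t)/2$. This exceeds $\epsilon$ in absolute value for both $j$-typical and $(j+1)$-typical $\mu$, with opposite signs in the two cases. Running the procedure on this source contradicts Corollary 2. Therefore
$$\theta\,\big|\mathbb EM_x(\hat w)-M_x(w_P)\big|=|m_J-m_0|\le J\big(4\epsilon+2C_0/\sqrt n\big),$$
which is the first claim. For the second, note that if $|M_x(w_P)|>\epsilon$ and $Q$ is the point mass at $(x,\operatorname{sign}M_x(w_P))$, then $(P,Q)\in\Sigma_\epsilon$. ∎

### 5.2 Examples

**Example 1** (Transfer Without Learning). Let $\mathcal X$ be finite, and suppose that adjacent vertices of the polytope $\operatorname{conv}\mathcal H$ differ in at most $k$ coordinates. The function $M_x$ is continuous and piecewise linear. Where the maximizers $h_+,h_-$ in its definition are unique, its gradient is $(h_+-h_-)/2$. These two vertices are adjacent, since they are the only maximizers of $\langle w-M_x(w)D_x,\cdot\rangle$ on $\mathcal H$. So $M_x$ is $\sqrt k$-Lipschitz in Euclidean norm. Since $\mathbb E\|\hat w-w_P\|_2^2\le1/n$, we get $b_n\le\sqrt{k/n}$.

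For the bases of any matroid we may take $k=2$ [Gelfand et al., 1987]. An instance is the class of labelings of $2d$ points with exactly $d$ positives. Its VC dimension is $d$, so the source cannot be learned when $n\ll d$. Yet $b_n\le\sqrt{2/n}$ for all $d$.

**Example 2** (Halfspaces). Let $\mathcal H$ be the affine halfspaces in $\mathbb R^d$, let $x=0$, and let $n\ge d$. Let $P$ be uniform on the $2d$ signed coordinate vectors, with $Y=1$. Let $\xi_i$ be the difference between the sample counts of the $i$th vector and its negative.

The supremum over $h(0)=1$ equals 1, both empirically and in the population. A halfspace with $h(0)=-1$ can label the support in any way that makes no opposite pair both positive. So the other supremum is $\sum_i|\xi_i|/n$ empirically and $0$ in the population. We have $\mathbb E\xi_i^2=n/d$ and $\mathbb E\xi_i^4\le4(n/d)^2$, and Hölder's inequality gives $\mathbb E|\xi_i|\ge\frac12\sqrt{n/d}$. Thus $b_n(0)\ge\frac14\sqrt{d/n}$.

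By Theorem 4, the rate $\sqrt{d/n}$ cannot be improved by more than polylogarithmic factors and an additive $n^{-1/2}$, even for a target concentrated at one known point.

**Example 3** (Some Logarithmic Loss Is Necessary). Let $\mathcal X=\{0,\dots,n\}$, and let $\mathcal H$ consist of the constant $-1$ and all $h$ with $h(0)=1$. Then $M_0(w)=w(0)+\sum_{i\ge1}\max\{w(i),0\}$. Taking $P$ uniform on $\{1,\dots,n\}\times\{\pm1\}$, the moment bound of Example 2 gives $b_n(0)\ge1/4$.

On the other hand, $M_0(w_P)$ equals $\frac12\|w_P\|=\frac14\|P-P^{-1}\|_1$ plus terms that can be estimated at rate $n^{-1/2}$. The $L_1$ distance between two unknown distributions on $O(n)$ points can be estimated from $n/2$ samples of each with mean squared error $O(1/\log n)$ [Jiao et al., 2018]. So Theorem 4(ii) is false with any factor $o(\sqrt{\log n})$ in place of $\Lambda$.

## 6 Final Remarks

*Scope of Optimality.* Our results hold for each class and target, and concern guarantees valid for all sources. They do not preclude gains from assumptions on the source, or from reweighting it into a different source with a smaller modulus.

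*Noise Conditions and Other Losses.* The chain hides its steps in label noise. We do not know whether ERM remains optimal for each target under a Bernstein condition on the source, or for the squared loss.

*Other Benign Moduli.* Corollary 1 applies to moduli of any shape, but it has an additive term of order $\epsilon'$. Theorem 4 removes that term for step moduli. The minimax rate for each class under a general non-concave modulus remains open.

*Logarithmic Factors.* In Theorem 4, the largest possible advantage over ERM lies between $\sqrt{\log n}$ and $\Lambda$. It would be interesting to know whether the lower value is the truth.

## A Construction of the Chain

### A.1 Further Definitions

Fix $P$, and set
$$L=\lceil\log_2n\rceil,\qquad\theta=(5120L^7)^{-2},\qquad\psi(s)=s+ns^2.$$
Choose $n_0$ so that $\theta\ge1/n$ for all $n\ge n_0$. Let $n_*\in[5n^2,10n^2)$ be $n$ times a power of two.

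Call the laws of two random signed measures $Z,Z'$ **linked** if there are random distributions $\mathbf P,\mathbf P'$, coupled with $Z,Z'$ respectively, such that:

- their sample laws are within total variation $0.1$;
- each of $\|w_{\mathbf P}-Z\|\le100/\sqrt n$ and $\|w_{\mathbf P'}-Z'\|\le100/\sqrt n$ holds with probability at least $0.98$.

Suppose $\mathbb E\|Z\|\le1/100$, and $\mathbb E\|Z-Z'\|\le n^{-1/2}$ under some coupling. Then $Z$ and $Z'$ are linked: take $\mathbf P=\mathbf P'=P[Z\mathbf 1\{\|Z\|\le1\}]$ and use Markov's inequality. We call this a *proximity link*.

In this appendix, $\mu,\nu,\gamma,\kappa$ denote finite positive measures on $\mathbb R$ with bounded support. Define
$$Z_\mu=\sum_{i=1}^ma_iY_iD_{X_i},$$
where $m\sim\mathrm{Poisson}(\mu(\mathbb R))$, $a_i\sim\mu/\mu(\mathbb R)$ and $(X_i,Y_i)\sim P$ are independent. Then $Z_{\mu+\nu}$ is distributed as an independent sum $Z_\mu+Z_\nu$, and mass at $0$ has no effect. Let $\operatorname{size}(\mu)=\int\psi(|a|)\,d\mu(a)$, so that $\mathbb E\|Z_\mu\|\le\int|a|\,d\mu\le\operatorname{size}(\mu)$.

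A **block of radius $s$** is a measure $\nu$ on $[-s,s]$ with $\int a\,d\nu=0$. Its **cost** is $\nu(\mathbb R)\psi(s)$, which bounds its size. A **noise** is a finite sum of blocks with radii in the grid $s_j=2^j\theta/n_*$, $j\ge0$. Its cost is the sum of their costs.

### A.2 Exchanging Atoms

**Lemma 2.** *Let $\nu,\nu'$ be measures on $[-S,S]$ of mass at most $M$, where $M\psi(S)\le1/800$, with equal moments of orders $1,\dots,L$. If $\operatorname{size}(\mu)\le1/200$, then $Z_{\mu+\nu}$ and $Z_{\mu+\nu'}$ are linked.*

*Proof.* Add mass at $0$ so that both masses equal $M$. In both cases draw $Z_\mu$, a count $m\sim\mathrm{Poisson}(M)$, and points $(X_i,Y_i)_{i\le m}$. The cases differ only in whether the amplitudes $a_i$ come from $\nu/M$ or $\nu'/M$.

With probability at least $0.98$ we have $\|Z_\mu\|\le1/2$ and $m\le100M$. Outside this event, let the random distribution be $P[0]$. On it, put $p=1/(200M)$ and take the following mixture:

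- with weight $1/2$, the distribution $P[2Z_\mu]$;
- for each $i\le m$, with weight $p$, the point $X_i$ with label $Y_i\xi$, where $\xi$ is a fresh sign of mean $a_i/p$;
- with the remaining weight, $P[0]$.

This is well defined because $mp\le1/2$ and $S/p\le1/4$. Its signed measure is exactly $Z_\mu+\sum_ia_iY_iD_{X_i}$.

To compare sample laws, reveal $Z_\mu$, $m$, the points $(X_i,Y_i)$, and the mixture component of each observation. These have the same law in both cases. Given them, only the signs $\xi$ can differ in law, and signs from different components are independent.

Suppose component $i$ is observed $k$ times. Relative to the uniform law on $\{\pm1\}^k$, its signs have density
$$\mathbb E\prod_{l=1}^k\Big(1+\frac{a_i}p\xi_l\Big)=\sum_{B\subset\{1,\dots,k\}}\mathbb E\big[(a_i/p)^{|B|}\big]\prod_{l\in B}\xi_l.$$
Coefficients with $|B|\le L$ agree in the two cases, and the others differ by at most $2(S/p)^{|B|}$. By Cauchy–Schwarz and Parseval, the total variation for this component is at most
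$$\Big(\sum_{l>L}\binom kl(S/p)^{2l}\Big)^{1/2}.$$

Here $k\sim\mathrm{Binomial}(n,p)$, so $\mathbb E\binom kl\le(np)^l/l!$. Put $v=nS^2/p\le1/4$. By Jensen's inequality, the expected contribution of one component is at most $v^{(L+1)/2}$. The total is therefore at most
$$100Mv\cdot2^{1-L}=20000\,n(MS)^2\,2^{1-L}\le1/16.\qquad∎$$

The next lemma shows that two matching moments suffice, at the price of small corrections.

**Lemma 3.** *Let $0<c\le\theta$, and let $s$ be a grid radius. Let $\nu,\nu'$ be measures on $[-s,s]$ of mass at most $M$, where $M\psi(s)\le4c$, with equal first and second moments. Then there are blocks $\kappa,\kappa'$ with radius in the grid, each of cost at most*
$$\frac c{8L}\sqrt{c/\theta},$$
*such that $Z_{\mu+\nu+\kappa}$ and $Z_{\mu+\nu'+\kappa'}$ are linked whenever $\operatorname{size}(\mu)\le1/200$.*

*Proof.* Let $T$ be the power of two with $1/(160\sqrt c)<T\le1/(80\sqrt c)$, and let $S=Ts$. Note that $T\ge L^2$.

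By the Markov brothers' inequality, a polynomial $f$ of degree at most $L$ with $|f|\le1$ on $[-S,S]$ has $|f'''|\le L^6/S^3$ there. The functional $f\mapsto\int(f-f(0))\,d(\nu-\nu')$ vanishes on quadratics. By Taylor's theorem, its norm on the polynomials of degree at most $L$ in $C[-S,S]$ is thus at most $ML^6/(3T^3)$.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\alpha_+-\alpha_-$ on $[-S,S]$ of at most that norm. Let $\tilde\alpha$ be the reflection of $\alpha_-$ about $0$, and put
$$\kappa=\alpha_-+\tilde\alpha,\qquad\kappa'=\alpha_++\tilde\alpha.$$
Then $\nu+\kappa$ and $\nu'+\kappa'$ have equal moments of orders $1,\dots,L$. Since $\int a\,d\alpha_+=\int a\,d\alpha_-$, both $\kappa$ and $\kappa'$ are blocks of radius $S$.

Their masses are at most $ML^6/T^3\le M$. Using $\psi(S)\le T^2\psi(s)$, their costs are at most $4cL^6/T\le640L^6c^{3/2}$, which equals the stated bound. Finally $2M\psi(S)\le8cT^2\le1/800$, so Lemma 2 applies. ∎

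### A.3 Removing a Noise

**Lemma 4.** *Let $0<c\le\theta$, let $\nu$ be a noise of cost at most $c$, and suppose $\operatorname{size}(\mu)+2c\le1/200$. Then $Z_{\mu+\nu}$ and $Z_\mu$ are joined by at most $CL^3$ links, passing only through laws $Z_{\mu'}$ with $\operatorname{size}(\mu')\le1/200$.*

*Proof.* Let $\operatorname{len}(c)$ be the largest number of links needed over all such $\mu,\nu$. If $c\le n^{-1/2}$, one proximity link suffices. Otherwise put $c'=\frac c2\sqrt{c/\theta}\le c/2$. We show that
$$\operatorname{len}(c)\le2\operatorname{len}(c')+4L+1.\tag{7}$$

Merging blocks of equal radius, write $\nu=\sum_j\nu_j$ with $\nu_j$ of radius $s_j$. Let $I$ be the first index with $s_I\ge n^{-1/2}$. Then $I\le4L$, because $s_0\ge1/(10n^3)$.

For $j\le I$, let $\gamma_j$ be the symmetric measure on $\{\pm s_j\}$ with the same second moment as $\sum_{i<j}\nu_i$. In particular $\gamma_0=0$. Since $\psi(s)/s^2$ is decreasing,
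$$\operatorname{cost}(\gamma_j)\le\sum_{i<j}\nu_i(\mathbb R)\,s_i^2\,\frac{\psi(s_j)}{s_j^2}\le\sum_{i<j}\operatorname{cost}(\nu_i).$$

For $j<I$, the measures $\gamma_j+\nu_j$ and $\gamma_{j+1}$ have equal first and second moments. As $\psi(s_{j+1})\le4\psi(s_j)$, Lemma 3 applies to them with $s=s_{j+1}$. It gives blocks $\kappa_j,\kappa_j'$ of cost at most $c'/(4L)$. Define
$$\mu_j=\mu+\gamma_j+\sum_{i\ge j}\nu_i+\sum_{i<j}\kappa_i'+\sum_{j\le i<I}\kappa_i,\qquad0\le j\le I.$$
Each $\mu_j$ has size at most $\operatorname{size}(\mu)+c+c'\le1/200$. We join the two ends in four stages.

1. The measure $\mu_0$ is $\mu+\nu$ plus a noise of cost at most $c'$, and $\operatorname{size}(\mu+\nu)+2c'\le1/200$. So $Z_{\mu+\nu}$ is joined to $Z_{\mu_0}$ by $\operatorname{len}(c')$ links.
2. Passing from $\mu_j$ to $\mu_{j+1}$ replaces $\gamma_j+\nu_j+\kappa_j$ by $\gamma_{j+1}+\kappa_j'$. This is one link, by Lemma 3.
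3. A block of radius $s\ge n^{-1/2}$ has first absolute moment at most its cost divided by $ns\ge\sqrt n$. So one proximity link removes $\gamma_I+\sum_{i\ge I}\nu_i$ from $\mu_I$.
4. What remains is $\mu+\sum_{i<I}\kappa_i'$, which is joined to $\mu$ by $\operatorname{len}(c')$ links.

This proves (7). Since $c'/\theta=\frac12(c/\theta)^{3/2}$, the cost is at most $2^{-(3/2)^k}$ after $k+1$ iterations. The recursion therefore has depth at most $\log_{3/2}L+2$, and $\operatorname{len}(c)\le CL^2\cdot L$. ∎

### A.4 Proof of Theorem 3

Let $\hat w_k$ be the empirical signed measure of $k$ samples from $P$, and put $\omega_k=kD_{\theta/k}$, a measure on $\mathbb R$.

*– From the population to a large sample.* The measures $\theta w_P$ and $\theta\hat w_{n_*}$ are linked. Take $\mathbf P=P^\theta$ and $\mathbf P'=\hat P^\theta$, where $\hat P$ is the empirical distribution of $n_*$ samples. With probability at least $1-n^2/(2n_*)\ge0.9$, the $n$ draws from $\hat P$ use distinct indices. Conditionally on this event, the observations are i.i.d. from $P^\theta$.

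*– Poisson sample sizes.* For $k\ge n$, build $\theta\hat w_k$ and $Z_{\omega_k}$ from the same sequence of samples. Their expected distance is at most $\theta/\sqrt k$, so they are joined by a proximity link.

*– Halving the sample.* Let $k<n_*$ be $n$ times a power of two, and let $\gamma=\frac k4(D_{\theta/k}+D_{-\theta/k})$. The measures $\omega_k$ and $\omega_{2k}+\gamma$ both have first moment $\theta$ and second moment $\theta^2/k$. Their masses are at most $\frac52k$, and $\frac52k\,\psi(\theta/k)\le4\theta$.

Lemma 3, with $c=\theta$, links $Z_{\omega_k+\kappa}$ to $Z_{\omega_{2k}+\gamma+\kappa'}$. The block $\gamma$ costs at most $(\theta+\theta^2)/2$, so both $\kappa$ and $\gamma+\kappa'$ are noises of cost at most $\theta$. Since $\omega_k$ and $\omega_{2k}$ have size at most $2\theta$, Lemma 4 removes both noises. Thus $Z_{\omega_k}$ and $Z_{\omega_{2k}}$ are joined by $O(L^3)$ links.

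There are $O(L)$ such values of $k$. Concatenating gives a chain of $J=O(L^4)$ links from $\theta w_P$ to $\theta\hat w$, which proves (i).

*– Concentration.* Put $\ell=\log(2|\mathcal F|)$. By the definition of a link, (ii) follows if each $Z$ in the chain satisfies
$$\max_{F\in\mathcal F}|F(Z)-\mathbb EF(Z)|\le C\sqrt{\ell/n}\quad\text{with probability at least }0.98.$$
This is trivial for $\theta w_P$, and follows from (2) for $\theta\hat w_k$ with $k\ge n$. Every other member of the chain is a $Z_\mu$ with $\int a^2d\mu\le1/n$.

Split $Z_\mu=Z'+Z''$, where $Z'$ collects the atoms with $|a|\le\beta=(n\ell)^{-1/2}$. Then $\mathbb E\|Z''\|\le1/(n\beta)=\sqrt{\ell/n}$. So $Z''$ changes each mean by at most $\sqrt{\ell/n}$. With probability at least $0.99$, it changes each value by at most $100\sqrt{\ell/n}$.

For $Z'$ we use the following inequality [Wu, 2000, Proposition 3.1]. Let $G$ be an integrable function of a Poisson process. Suppose that adding a point changes $G$ by at most $\beta$, and that the squared change, integrated against the intensity, is at most $v$. Then
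$$\mathbb P(G-\mathbb EG>r)\le\exp\Big(-\frac r{2\beta}\log\Big(1+\frac{\beta r}v\Big)\Big).$$
Apply this to $G=\pm F(Z')$ with $v=1/n$ and $r=8\sqrt{\ell/n}$. A union bound gives failure probability at most $\exp(\ell-4\ell\log9)<0.01$. ∎

## B Proof of Theorem 1

We use the source-only learner of Lemma 1. Let $\mathcal G$ be the net of Definition 3, and fix $P$ and its chain. Define
$$V_z(g)=\sup_{h\in\mathcal H}\{\langle z,h\rangle-\rho(h,g)\},\qquad U_j(g)=\mathbb EV_{Z_j}(g).$$
The function $V_z(g)$ is 1-Lipschitz in $z$, and both functions are 1-Lipschitz in $g$. Take $\mathcal F=\{z\mapsto V_z(g):g\in\mathcal G\}$. A $j$-typical distribution $\mu$ then has $|V_{w_\mu}-U_j|\le C_0\zeta$ on $\mathcal G$.

A *penalty* is a function $p=\sum_i\lambda_i\rho(\cdot,g_i)$ with $g_i\in\mathcal G$, $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. It is 1-Lipschitz. Moreover $-p(h)=\langle u,h\rangle+\text{const}$, where $du=\frac12\sum_i\lambda_ig_i\,d\pi$. So a penalty can be imposed by tilting the source.

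Say that a function $f$ on $\mathcal G$ *peaks at $g$ with slope $\lambda$* if $f\le f(g)-\lambda\rho(\cdot,g)$ on $\mathcal G$. Let $\beta=2K\big(5\epsilon+(2C_0+3)\zeta\big)$.

**Lemma 5.** *Let $p$ be a penalty and $0<\lambda\le1$. If $U_j-p$ peaks at $g$ and $U_{j+1}-p$ peaks at $g'$, both with slope $\lambda$, then $\rho(g,g')\le\beta/\lambda$.*

*Proof.* Let $\mu$ be $j$-typical and $z=w_\mu$. For $h\in\mathcal H$, take $f\in\mathcal G$ with $\rho(h,f)\le\zeta$. Then
$$\langle z,h\rangle-p(h)\le V_z(f)-p(f)+2\zeta\le(U_j-p)(g)-\lambda\rho(h,g)+(C_0+3)\zeta.$$
Since $p$ is 1-Lipschitz, we also have
$$\sup_h\{\langle z,h\rangle-p(h)\}\ge V_z(g)-p(g)\ge(U_j-p)(g)-C_0\zeta.$$
By (6), these give $\lambda\rho(h,g)\le4\mathcal E_{\mu\oplus u}(h)+(2C_0+3)\zeta$ for all $h\in\mathcal H$.

Let $Q$ have marginal $\pi$ and labels $g(X)$, so that $\mathcal E_Q=\rho(\cdot,g)$ and $\|w_Q\|=1$. The last bound is affine in the source excess risk. Hence the pair $(\mu\oplus u,Q)$ has $\bar\delta(\epsilon)\le(4\epsilon+(2C_0+3)\zeta)/\lambda$. Run on $\mu\oplus u$, the learner thus has $\rho(\hat h,g)\le\beta/(2\lambda)$ with probability at least $0.85$.

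The same holds with $g'$ for $(j+1)$-typical $\mu$. Corollary 2 and the triangle inequality finish the proof. ∎

Let $\Delta_j(g)=\max_{\mathcal G}U_j-U_j(g)$.

**Lemma 6.** *For all $g\in\mathcal G$ we have $\Delta_J(g)\le10\Delta_0(g)+CJ^2\beta\log n$. The same holds with $\Delta_0$ and $\Delta_J$ interchanged.*

*Proof.* Fix $g$, and let $\Psi_j(s)=\max_{\mathcal G}\{U_j-s\rho(\cdot,g)\}$. This is nonincreasing and 1-Lipschitz in $s$. As $U_j$ is 1-Lipschitz, $\Psi_j(1)=U_j(g)$, and so $\Delta_j(g)=\Psi_j(0)-\Psi_j(1)$.

*– Following a maximizer along the chain.* Fix $t\in(0,1/4]$, and let $\lambda=t/J$. Start from $p_0=t\rho(\cdot,g)$. Recursively, let $g_j$ maximize $U_j-p_j$ over $\mathcal G$, and set $p_{j+1}=p_j+\lambda\rho(\cdot,g_j)$.

For $j<J$, consider $p=p_{j+1}+\frac\lambda2\rho(\cdot,g_{j+1})$. Its weights sum to at most $\frac52t\le1$, so it is a penalty. By the choice of $g_{j+1}$, the function $U_{j+1}-p$ peaks at $g_{j+1}$ with slope $\lambda/2$. By the choice of $g_j$ and the triangle inequality,
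$$U_j-p=(U_j-p_j)-\lambda\rho(\cdot,g_j)-\tfrac\lambda2\rho(\cdot,g_{j+1})$$
peaks at $g_j$ with slope $\lambda/2$.

Lemma 5 gives $\rho(g_j,g_{j+1})\le2J\beta/t$. Thus all the $g_j$ lie within distance
$$r_t=\rho(g_0,g)+2J^2\beta/t$$
of $g$, and consequently $|p_J-2t\rho(\cdot,g)|\le tr_t$. Since $p_J\ge0$, we obtain
$$\Psi_J(2t)\le U_J(g_J)+tr_t,\qquad\Psi_J(4t)\ge U_J(g_J)-4tr_t.$$

*– Summing over scales.* Since $g_0$ attains $\Psi_0(t)$, we have $\frac t2\rho(g_0,g)\le\Psi_0(t/2)-\Psi_0(t)$. Therefore
$$\Psi_J(2t)-\Psi_J(4t)\le5tr_t\le10\big(\Psi_0(t/2)-\Psi_0(t)\big)+10J^2\beta.$$
Sum this over $t=2^{-2},\dots,2^{-k}$, with $k=\lceil\log_2n\rceil+1$. Both sides telescope, and $\Psi_J(0)-\Psi_J(2^{1-k})\le1/n\le\beta$. This proves the first claim. Lemma 5 is symmetric in $j$ and $j+1$, so reversing the chain proves the second. ∎

*Proof of Theorem 1.* Define two 1-Lipschitz functions on $\mathcal H$:
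$$\Phi(g)=\inf_{h\in\mathcal H}\{2\theta\mathcal E_P(h)+\rho(h,g)\},\qquad\hat\Phi(g)=\inf_{h\in\mathcal H}\{2\theta\hat{\mathcal E}_P(h)+\rho(h,g)\}.$$
By (1), they equal $\sigma(z)-V_z(g)$ at $z=\theta w_P$ and $z=\theta\hat w$ respectively. For every $z$ we have $\sigma(z)-\zeta\le\max_{\mathcal G}V_z\le\sigma(z)$. Hence $|\Phi-\Delta_0|\le\zeta$ on $\mathcal G$.

By (2) and a union bound, with probability at least $1-\tau$,
$$\max_{\mathcal G}|V_{\theta\hat w}-U_J|\le\zeta+\sqrt{\log(1/\tau)/n}.$$
On this event, $|\hat\Phi-\Delta_J|\le3\zeta+2\sqrt{\log(1/\tau)/n}$ on $\mathcal G$. Apply Lemma 6 and extend from the net to $\mathcal H$. This gives
$$\hat\Phi\le10\Phi+b\quad\text{and}\quad\Phi\le10\hat\Phi+b,\qquad\text{where } b=C\Big(J^2\beta\log n+\sqrt{\log(1/\tau)/n}\Big).$$
The bounds on $J$ and $\theta$ give $b\le\theta\epsilon'$.

Now let $e\ge\epsilon'$ and $g\in\mathcal H_P(e)$. Then $\Phi(g)\le2\theta e$, so $\hat\Phi(g)<22\theta e$. Hence some $h\in\mathcal H$ has $\hat{\mathcal E}_P(h)\le11e$ and $\rho(h,g)\le22\theta e\le e$. This is the first inclusion in (4). The second follows by exchanging $\Phi$ and $\hat\Phi$. ∎

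## C Proof of Theorem 2

We may assume $w_Q\ne0$ and $\epsilon'<1$, since otherwise the claim is trivial. We again use the learner of Lemma 1. Put $q=-w_Q/\|w_Q\|$, so that
$$\mathcal E_Q(h)=\tfrac12\|w_Q\|\big(\langle q,h\rangle+\sigma(-q)\big).$$
Let $\varphi_z(t)=\sigma(z+tq)$ and $\varphi_j=\mathbb E\varphi_{Z_j}$. These functions are convex and 1-Lipschitz, and $\varphi_j'$ denotes the right derivative.

Let $\mathcal F$ consist of the maps $z\mapsto\varphi_z(t)$ for the multiples $t$ of $1/n$ in $[-2,2]$. A $j$-typical $\mu$ then has $|\varphi_{w_\mu}-\varphi_j|\le\zeta$ on $[-2,2]$, where now $\zeta=C\sqrt{\log n/n}$. Let $\beta=6\epsilon+2\zeta$.

*– One link.* Let $t\in[0,1]$ and $s\in(0,1]$, and write $\mathcal E$ for excess risk under $\mu\oplus tq$. By (6), every $h\in\mathcal H$ satisfies
$$\varphi_{w_\mu}(t\pm s)\ge\varphi_{w_\mu}(t)-4\mathcal E(h)\pm s\langle q,h\rangle.$$
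If $\mu$ is $j$-typical, the upper sign and convexity give
$$\langle q,h\rangle\le\varphi_j'(t+s)+\frac{2\zeta+4\mathcal E(h)}s.$$
This is affine in $\mathcal E(h)$, so it also controls $\bar\delta$. Run the learner on $\mu\oplus tq$. Its guarantee for $Q$ yields, with probability at least $0.85$,
$$\langle q,\hat h\rangle\le\varphi_j'(t+s)+\frac{2\zeta+4\epsilon}s+2\epsilon\le\varphi_j'(t+s)+\frac\beta s.$$
If $\mu$ is $(j+1)$-typical, the lower sign and the guarantee for $Q^{-1}$ likewise yield $\langle q,\hat h\rangle\ge\varphi_{j+1}'(t-s)-\beta/s$. By Corollary 2,
$$\varphi_{j+1}'(t-s)\le\varphi_j'(t+s)+2\beta/s.\tag{8}$$

*– The whole chain.* Fix $T\in(0,1]$, and let $s=T/(2J+1)$. Apply (8) with $t=2s,4s,\dots,2Js$ and $j=J-1,\dots,0$ respectively. This gives $\varphi_J'(s)\le\varphi_0'(T)+2J\beta/s$.

The source ERM satisfies $s\langle q,\hat h_P\rangle\le\varphi_{\theta\hat w}(s)-\varphi_{\theta\hat w}(0)+2\theta/n$. The difference on the right is $2\theta$-Lipschitz in $\hat w$, and its mean is at most $s\varphi_J'(s)$. By (2), with probability at least $1-\tau$,
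$$\langle q,\hat h_P\rangle\le\varphi_0'(T)+\frac bT,\qquad\text{where } b=(2J+1)\Big(2J\beta+\frac1n+\sqrt{\frac{\log(1/\tau)}n}\Big).\tag{9}$$
Let $b'=b(3+\log n)$. The bounds on $J$ and $\theta$ give $b'\le\theta\epsilon'$. In particular $1/n\le b<1$.

*– Choosing $T$.* Let $c=\inf_{0<T\le1}\{\varphi_0'(T)+b/T\}$, so that $c\le2$. On $(0,1]$ we have $\varphi_0'(T)\ge\max\{-1,\,c-b/T\}$. Integrate, using the first bound below $b$ and the second above it. This gives
$$\varphi_0(t)-\varphi_0(0)\ge ct-b'\qquad\text{for all }t\in[0,1].\tag{10}$$

Let $\gamma=2\bar\delta(\epsilon')/\|w_Q\|-\sigma(-q)$, where $\bar\delta$ now refers to $(P,Q)$. The function $\bar\delta$ is concave and nondecreasing. A tangent at $\epsilon'$ therefore gives $m\ge0$ such that $\langle q,h\rangle\le\gamma+m(\mathcal E_P(h)-\epsilon')$ for all $h\in\mathcal H$. For $t=\min\{1,2\theta/m\}$, it follows that
$$\varphi_0(t)-\varphi_0(0)=\sup_{h\in\mathcal H}\{t\langle q,h\rangle-2\theta\mathcal E_P(h)\}\le t(\gamma-m\epsilon').$$
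Comparing with (10), and using $1/t\le1+m/(2\theta)$ and $b'\le\theta\epsilon'$, we obtain
$$c\le\gamma-m\epsilon'+b'+\frac{mb'}{2\theta}\le\gamma+b'.$$

Finally, choose a deterministic $T$ with $\varphi_0'(T)+b/T\le c+b$. By (9), with probability at least $1-\tau$ we have $\langle q,\hat h_P\rangle\le\gamma+2\epsilon'$. This is the inequality $\mathcal E_Q(\hat h_P)\le\bar\delta(\epsilon')+\epsilon'\|w_Q\|$.

The same argument applies to $Q^{-1}$, and scaling extends the bound to every $Q^\lambda$. ∎
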